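# The Exact Price of Label Noise: Simple Regularization Is Minimax Optimal for Up to Six Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li and Yu (2020) proposed two simple regularizers, RDI and AUX, under which wide neural networks generalize from noisy labels whenever the clean labels have small kernel norm. We ask whether these methods use all the information that the noisy labels contain. For $n$ examples and clean labels of kernel norm at most $B$, we prove that the minimax clean error is $(1+o(1))\,B^2\log(n/B^2)/(2nD)$, where $D$ is the smallest Kullback–Leibler divergence between two columns of the noise matrix. For symmetric noise we also determine the worst-case error of RDI and AUX, including its leading constant. The two constants agree at every noise rate if and only if there are at most six classes. With seven or more classes they agree exactly up to a critical noise rate, which is about $70\%$ for ten classes. At a fixed noise rate, the methods lose a factor of order $\log K$ as the number of classes $K$ grows. Early stopping never attains the minimax constant.

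## 1 Introduction

Over-parameterized networks can memorize wrong labels, so training them on noisy data requires regularization. Hu, Li and Yu (2020) studied two especially simple choices. RDI penalizes the distance of the parameters to their initialization. AUX adds one trainable variable per training example to the network output. For wide networks, both reduce to kernel ridge regression on one-hot labels with the neural tangent kernel (NTK).

Their guarantee is stated in terms of the kernel norm of the *unobserved clean labels*. If this norm is at most $B$, the clean error is of order at most $(B^2/n)^{1/4}$, with a prefactor that grows polynomially in the number of classes.

Neither method models the noise. Each predicts by a weighted vote of the noisy labels, with weights that depend only on the inputs. A learner that knows the noise matrix and has unlimited computation has many more options. This raises a natural question: *how much accuracy does the simplicity of RDI and AUX cost?*

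We answer this question down to the leading constant. Write $\varepsilon_n=B^2\log(n/B^2)/(2n)$.

1. **The best possible error.** For every positive noise matrix with distinct columns, the minimax error is asymptotic to $\varepsilon_n/D$, where $D$ is the smallest KL divergence between two columns (Theorem 4.1).
2. **The error of RDI and AUX.** Under symmetric noise, their worst-case error is asymptotic to $\varepsilon_n/D_{\rm reg}$ for an explicit $D_{\rm reg}\le D$. No choice of the regularization strength does better, even in hindsight (Theorem 5.1).
3. **A phase transition.** For $K\le6$ classes, $D_{\rm reg}=D$ at every noise rate. For $K\ge7$, equality holds exactly up to a critical noise rate $p_K$ (Theorem 5.2).
4. **Early stopping.** Its worst-case error exceeds the minimax error by a factor of at least $2/(e\log2)>1.06$, for every $K$ and every symmetric noise rate (Theorem 6.1).

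The number six comes from a fourth moment. When two classes compete, each noisy label votes $+1$, votes $-1$, or names a third class and votes $0$. Under very heavy noise this vote has kurtosis close to $K/2$, which exceeds the Gaussian value $3$ exactly when $K>6$. A vote with fixed weights is then hurt by the random turnout.

As in Hu, Li and Yu, our theorems concern the kernel predictor that describes the wide network. The worst case is taken over all bounded kernels.

## 2 Related Work

The NTK is due to Jacot et al. (2018). The complexity $y^\top k(X,X)^{-1}y$ was used for clean labels by Arora et al. (2019). The closest work to ours is Theorem 5.3 of Hu, Li and Yu (2020), which gives an upper bound for $K$ noisy classes and no lower bound. General bounds for the square loss (Srebro et al., 2010) improve its rate to order $B/\sqrt n$, which is still polynomially larger than $\varepsilon_n$.

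Under a hard margin condition, kernel classifiers converge exponentially fast on a fixed distribution (Koltchinskii and Beznosova, 2005; Pillaud-Vivien et al., 2018; Vigogna et al., 2022). The constants depend on the distribution, so these results do not determine the worst case at a given norm.

For binary VC classes, Massart and Nédélec (2006) showed that bounded label noise can cost a logarithmic factor. Hanneke et al. (2026) study optimal rates under Tsybakov noise. This literature identifies rates up to constant factors, which cannot reveal the transition found here.

Ridge regression and early stopping have often been compared under squared error, for example by Ali et al. (2019). Buna et al. (2026) and Boncoraglio and Zdeborová (2026) analyze early stopping with noisy labels in specific data models. Our comparison concerns worst-case classification error.

We use several known tools:

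- leave-one-out analysis of kernel methods (Zhang, 2003);
- the Widrow–Hoff loss bound (Cesa-Bianchi et al., 1996), and the encoding of labels by the mistakes of an online learner (Ben-David et al., 2009);
- progressive mixtures (Yang and Barron, 1999), and abstaining before resolving hard points (Bousquet and Zhivotovskiy, 2021);
- sparse priors for sharp lower bounds (Donoho et al., 1992).

For $K=2$, the inequality in our Lemma C.3 is that of Kearns and Saul (1998). The role of kurtosis in sub-Gaussian constants is discussed by Arbel et al. (2020).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The one-hot encoding of $c\in[K]$ is $e_c$. Logarithms are natural.

### 3.1 Setting: Noisy Labels with Bounded Clean Complexity

A *problem* consists of a feature map $\phi$ into a separable Hilbert space, with $\|\phi(x)\|\le1$, and a distribution of clean examples $(x,c)$. The kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$. The problem belongs to $\mathcal P(B)$ if some linear map $W$ satisfies

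$$\|W\|_F\le B,\qquad W\phi(x)=e_c\quad\text{almost surely}.$$

This is the population form of the complexity used by Hu, Li and Yu. If $y^{(h)}$ is the clean indicator vector of class $h$, it gives $\sum_h (y^{(h)})^\top k(X,X)^{-1}y^{(h)}\le B^2$ whenever the kernel matrix is invertible.

The noise matrix $P$ has columns $P_1,\dots,P_K$, which are distinct probability vectors with positive entries. The learner receives $n$ independent examples $(x_i,\tilde c_i)$, where $\tilde c_i\sim P_{c_i}$ given $(x_i,c_i)$. It may know $\phi$, $B$ and $P$, and it may be randomized.

The error of a classifier $\hat c$ is $\operatorname{err}(\hat c)=\Pr[\hat c(x)\ne c]$ on a fresh clean example. A vector-valued predictor classifies by its largest coordinate. Our results hold for any treatment of ties.

*Symmetric noise* of rate $p\in(0,1-1/K)$ keeps the label with probability $\alpha=1-p$ and moves it to each other class with probability $\beta=p/(K-1)$. We put $g=\alpha-\beta>0$ and $\gamma=1-\alpha-\beta$.

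Unless stated otherwise, $K$ and $P$ are fixed, and limits are taken along any sequence with $B\to\infty$ and $n/B^2\to\infty$. Throughout,

$$L=\log\frac n{B^2},\qquad \varepsilon_n=\frac{B^2L}{2n}=\frac{Le^{-L}}2,\qquad D=\min_{c\ne h}\mathrm{KL}(P_c\,\|\,P_h).$$

For symmetric noise, $D=g\log(\alpha/\beta)$.

### 3.2 Recap of RDI and AUX

For the linearized network $f(x)=V\phi(x)$, the two objectives are

$$\frac12\sum_i\|f(x_i)-e_{\tilde c_i}\|^2+\frac{\lambda^2}2\|V\|_F^2
\qquad\text{and}\qquad
\frac12\sum_i\|f(x_i)+\lambda b_i-e_{\tilde c_i}\|^2 .$$

By Theorem 4.1 of Hu, Li and Yu, gradient descent from zero with a small enough step on either objective converges to

$$f_\lambda(x)=\sum_{i=1}^n a_i\,e_{\tilde c_i},\qquad a=\big(k(X,X)+\lambda^2I\big)^{-1}k(x,X).\tag{1}$$

We write $\bar f_\lambda(x)=\sum_i a_ie_{c_i}$ for the same predictor trained on clean labels.

## 4 The Minimax Error on the Clean Distribution

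We first determine what an arbitrary learner can achieve.

**Theorem 4.1.** *For every noise matrix as in Section 3.1,*

$$\inf_{\hat c}\ \sup_{\mathcal P(B)}\ \mathbb E\operatorname{err}(\hat c)=(1+o(1))\,\frac{\varepsilon_n}{D}.$$

*Proof sketch.* The full proof is in Appendix B. For the lower bound, we hide about $B^2/2$ exceptional inputs among many ordinary ones. They cannot be found if each is observed fewer than about $L/D$ times.

For the upper bound, we encode the clean labels in about $B^2L/2$ nats. A Bayesian mixture then predicts the distribution of the noisy label with KL risk about $\varepsilon_n$. Each confident mistake costs about $D$ in this risk. The inputs on which the mixture is not confident have mass $O(\varepsilon_n)$, and a lightly regularized copy of (1) classifies all but $o(\varepsilon_n)$ of that mass correctly. ∎

**Remark 4.1.** The lower bound only uses a kernel matrix of the form $\eta^2\mathbf 1\mathbf 1^\top+(1-\eta^2)I$ on fewer than $n$ points. Equiangular unit vectors in $\mathbb R^n$ produce this matrix under the normalized two-layer ReLU NTK, $k(x,x')=u(\pi-\arccos u)/\pi$ with $u=\langle x,x'\rangle$. So Theorem 4.1 also holds for this particular kernel when the input dimension is unrestricted.

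**Remark 4.2.** When $P$ is known, the correct label need not be the most likely noisy label. Distinct columns suffice.

## 5 When Are RDI and AUX Optimal?

From now on the noise is symmetric. The proofs for this section are in Appendix C.

For an example of class 1, consider its vote $Z=\mathbb I[\tilde c=1]-\mathbb I[\tilde c=2]$, which has mean $g$. The cumulant generating function of $g-Z$ is

$$\psi(t)=gt+\log\big(\alpha e^{-t}+\beta e^{t}+\gamma\big).$$

Define

$$s_*=\inf_{t\neq0}\ \max\Big\{|t|,\ \frac{gt^2}{\psi(t)}\Big\},\qquad D_{\rm reg}=g\,s_* .\tag{2}$$

Hoeffding's lemma gives $\psi(t)\le t^2/2$. At $t_1=\log(\alpha/\beta)$ we have $\psi(t_1)=gt_1$. Hence

$$2g^2\le D_{\rm reg}\le D.\tag{3}$$

**Theorem 5.1 (Exact error of RDI and AUX).**

*(i) For $\lambda^2=L/D_{\rm reg}$,*

$$\sup_{\mathcal P(B)}\mathbb E\operatorname{err}(f_\lambda)\le(1+o(1))\,\frac{\varepsilon_n}{D_{\rm reg}}.$$

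*(ii) There is a sequence of problems in $\mathcal P(B)$ on which, with probability $1-o(1)$,*

$$\inf_{\lambda>0}\operatorname{err}(f_\lambda)\ge(1-o(1))\,\frac{\varepsilon_n}{D_{\rm reg}}.$$

**Remark 5.1.** The proof also gives a finite-sample bound. For all $n,K,B,\lambda$ and every problem in $\mathcal P(B)$,

$$\mathbb E\operatorname{err}(f_\lambda)\le\frac{2(1+\lambda^2)^2}{\lambda^2}\cdot\frac{B^2}{n+1}+(K-1)\,e^{-D_{\rm reg}\lambda^2/4}.\tag{4}$$

The corresponding noise term in Theorem 5.3 of Hu, Li and Yu is of order $K/(g\lambda)$.

By Theorems 4.1 and 5.1, the cost of using RDI or AUX is exactly the factor $D/D_{\rm reg}$. To decide when it equals one, let

$$C=-\log\big(\gamma+2\sqrt{\alpha\beta}\big)$$

be the Bhattacharyya distance between two columns of $P$.

**Theorem 5.2 (Phase transition).** *We have $D_{\rm reg}=D$ if and only if $D\le4C$. Moreover:*

*(i) If $K\le6$, this holds at every noise rate.*

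*(ii) If $K\ge7$, the equation $D=4C$ has a unique root $p_K\in(0,1-1/K)$, and $D_{\rm reg}=D$ if and only if $p\le p_K$.*

*(iii) For fixed $p\in(0,1)$, we have $D/D_{\rm reg}=\Theta(\log K)$ as $K\to\infty$.*

**Remark 5.2.** Numerically, $p_{10}\approx0.70$, $p_{100}\approx0.29$ and $p_{1000}\approx0.12$. The noise rates $0.2$, $0.4$ and $0.6$ used by Hu, Li and Yu on CIFAR-10 all lie in the optimal range. In that range, Remark 4.1 shows that RDI and AUX are also asymptotically minimax for the two-layer ReLU NTK itself.

## 6 Comparison with Early Stopping

RDI and AUX were proposed as substitutes for early stopping. Let $f^{\rm ES}_\tau$ be the predictor at time $\tau$ of gradient flow on $\frac12\sum_i\|V\phi(x_i)-e_{\tilde c_i}\|^2$, started from $V=0$.

**Theorem 6.1.** *For every $K\ge2$ and every symmetric noise rate, there is a sequence of problems in $\mathcal P(B)$ on which, with probability $1-o(1)$,*

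$$\inf_{\tau>0}\operatorname{err}(f^{\rm ES}_\tau)\ge\Big(\frac{2}{e\log 2}-o(1)\Big)\frac{\varepsilon_n}{D}.$$

The proof is in Appendix D. Thus, whenever $D\le4C$, RDI and AUX with a preset $\lambda$ have a strictly smaller worst-case constant than early stopping with the best stopping time in hindsight.

## 7 Conclusion

We determined the minimax error for learning labels of bounded kernel norm from noisy examples, and characterized when RDI and AUX attain it under symmetric noise. Their simplicity costs nothing to leading order for up to six classes, and costs a logarithmic factor for many classes.

The learner in Theorem 4.1 sums over exponentially many labelings. We do not know whether a polynomial-time learner attains the same constant when $p>p_K$. The exact constant of RDI and AUX for asymmetric noise also remains open, as does their constant for a prescribed architecture when $p>p_K$.

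## A Two Lemmas on Kernel Ridge Regression

Let $\Phi$ be the operator whose columns are the features of the sample. For a problem in $\mathcal P(B)$, we have $\phi(x)\ne0$ almost surely.

**Lemma A.1.** *If $\phi(x)\neq0$, there is $\omega>0$, depending only on the inputs and $\lambda$, such that the weights in (1) satisfy*

$$\max_i|a_i|\le\omega,\qquad\|a\|^2\le\omega-\lambda^2\omega^2\le\frac1{4\lambda^2}.$$

*Proof.* Let $w=(\Phi\Phi^\top+\lambda^2I)^{-1}\phi(x)$ and $\omega=\|w\|$. Then $a_i=\langle\phi(x_i),w\rangle$, and $\|a\|^2+\lambda^2\omega^2=\langle\phi(x),w\rangle\le\omega$. ∎

**Lemma A.2.** *For a problem in $\mathcal P(B)$ and a fresh example $(x,c)$,*

$$\mathbb E\|\bar f_\lambda(x)-e_c\|^2\le\frac{(1+\lambda^2)^2}{4\lambda^2}\cdot\frac{B^2}{n+1}.$$

*Proof.* Add the fresh example to the sample. On these $n+1$ examples, let $Y=W\Phi$ be the clean label matrix and let $M=(\Phi^\top\Phi+\lambda^2I)^{-1}$.

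By block inversion, the residual at example $i$ of the predictor trained on the other $n$ examples is the $i$-th column of $YM$ divided by $M_{ii}$. We have

$$M_{ii}\ge \frac1{(M^{-1})_{ii}}\ge\frac1{1+\lambda^2},\qquad
\|YM\|_F\le B\|\Phi M\|\le B\sup_{u\ge0}\frac{\sqrt u}{u+\lambda^2}=\frac B{2\lambda}.$$

So the squared residuals sum to at most $(1+\lambda^2)^2B^2/(4\lambda^2)$. The claim follows by exchangeability. ∎

## B Missing Proofs in Section 4

### B.1 Lower bound in Theorem 4.1

Number the classes so that $D=\mathrm{KL}(P_2\|P_1)$. Fix $\eta\in(0,1)$ and put

$$\zeta=\sqrt{1-\eta^2},\qquad N=\Big\lceil\frac{nD}{(1-\eta)L}\Big\rceil,\qquad M=\frac{(1-\eta)\zeta^2B^2}2.$$

Let the input be uniform on $[N]$, with $\phi(j)=\eta u_0+\zeta u_j$ for orthonormal vectors $u_0,\dots,u_N$. Draw a set $S$ by including each $j$ independently with probability $\pi=M/N$. Note that $\log(1/\pi)=(1+o(1))L$. Inputs in $S$ have class 2, and the others have class 1.

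These labels are realized by $Wu_0=e_1/\eta$ and $Wu_j=\mathbb I[j\in S](e_2-e_1)/\zeta$. Thus $\|W\|_F^2=\eta^{-2}+2|S|/\zeta^2$. Since $|S|/M\to1$ in probability, the event $\Omega=\{\|W\|_F\le B\}$ has probability $1-o(1)$.

Given the data, the events $\{j\in S\}$ are independent. Let $\pi_j$ be their posterior probabilities, and let $U=\{j:\pi_j\le1/2\}$.

Conditionally on $j\in S$, the log-likelihood ratio at $j$ is a sum of $\mathrm{Bin}(n,1/N)$ bounded independent terms of mean $D$. Divided by $L$, it tends to $1-\eta$ in probability, so the posterior odds at $j$ tend to zero. Hence $\mathbb E|S\setminus U|=o(M)$, and $|S\cap U|/M\to1$ in probability.

Let $R$ be the number of inputs that a given learner misclassifies. Condition on the data and on the learner's randomness. Its mistakes are then independent, and a mistake at $j\in U$ has probability at least $\pi_j$. Therefore $R$ stochastically dominates $|S\cap U|$, and $\mathbb E\min(R,M)\ge(1-o(1))M$. It follows that

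$$\sup_{\mathcal P(B)}\mathbb E\operatorname{err}\ \ge\ \frac{\mathbb E\big[R\,\mathbb I[\Omega]\big]}N\ \ge\ \frac{\mathbb E\min(R,M)-M\Pr[\Omega^c]}N\ \ge\ (1-o(1))(1-\eta)^2\zeta^2\,\frac{\varepsilon_n}D .$$

Letting $\eta\to0$ proves the lower bound. ∎

### B.2 Upper bound in Theorem 4.1

Let $r=\frac12\min_{c\ne h}\|P_c-P_h\|$ and fix $0<\delta<\min(r,1/2)$. Split the sample into parts of sizes $n_1=n-n_2$ and $n_2=\lceil\delta n\rceil$. Implied constants below may depend on $\delta$ and $P$.

**Step 1: a prior on clean labels.** For any candidate sequence of labels $h_1,h_2,\dots$, define

$$W_1=0,\qquad z_t=W_t\phi(x_t),\qquad W_{t+1}=W_t+(e_{h_t}-z_t)\phi(x_t)^\top .$$

The vector $z_t$ depends only on $x_1,\dots,x_t$ and $h_1,\dots,h_{t-1}$. We define a prior $\pi$ through the conditional law of $h_t$:

- If $\|z_t-e_h\|\le\delta$ for some (necessarily unique) $h$, give $h$ probability $1-e^{-L}$ and divide the rest equally.
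- Otherwise, use the uniform distribution.

Along the true labels, expanding the square and using $\|\phi(x_t)\|\le1$ gives

$$\|W_{t+1}-W\|_F^2\le\|W_t-W\|_F^2-\|e_{c_t}-z_t\|^2 .$$

Hence $\sum_t\|e_{c_t}-z_t\|^2\le B^2$. The rounds contribute to $-\log\pi(c_1,\dots,c_{n_1})$ as follows.

- At most $B^2/(\sqrt2-\delta)^2$ rounds have $z_t$ within $\delta$ of a wrong vertex. Each contributes at most $L+\log K$.
- At most $B^2/\delta^2$ rounds use the uniform distribution. Each contributes $\log K$.
- Every other round contributes at most $2e^{-L}=2B^2/n$, once $L\ge\log2$.

Therefore

$$-\log\pi(c_1,\dots,c_{n_1})\le H:=\frac{B^2L}{(\sqrt2-\delta)^2}+O(B^2).$$

**Step 2: predicting the noisy label.** Given the inputs, let $Q$ be the law of a sequence drawn from $\pi$ and then corrupted by $P$. Let $q_t(x)$ be the conditional law under $Q$ of the $t$-th noisy label, given the first $t-1$ noisy examples and $x_t=x$. By construction, it does not depend on later inputs.

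The $Q$-probability of the observed noisy labels is at least $e^{-H}\prod_tP_{c_t}(\tilde c_t)$. The chain rule gives

$$\sum_{t=1}^{n_1}\mathbb E\,\mathrm{KL}\big(P_{c_t}\|q_t(x_t)\big)=\mathbb E\log\frac{\prod_tP_{c_t}(\tilde c_t)}{Q(\tilde c_1,\dots,\tilde c_{n_1})}\le H.$$

Let $q=q_t$ for a uniformly random $t\in[n_1]$. For a fresh example,

$$\mathbb E\,\mathrm{KL}(P_c\|q(x))\le H/n_1.\tag{5}$$

**Step 3: the classifier.** If $\|q(x)-P_h\|\le\delta$ for some $h$, call $x$ *confident* and output $h$. Otherwise output an $h$ minimizing $\|f_\lambda(x)-P_h\|$, where $f_\lambda$ is trained on the second part of the sample with $\lambda^2=\sqrt L$.

At a confident mistake, $\mathrm{KL}(P_c\|q(x))$ is at least

$$D_\delta=\min_{c\ne h}\ \inf_{\|q-P_h\|\le\delta}\mathrm{KL}(P_c\|q).$$

By (5), confident mistakes have probability at most $H/(n_1D_\delta)$. At an input that is not confident, Pinsker's inequality gives $\mathrm{KL}(P_c\|q(x))\ge\delta^2/2$. Such inputs therefore have probability $O(\varepsilon_n)$.

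The second rule can err only if $\|f_\lambda(x)-P_c\|\ge r$. This requires

$$\|P(\bar f_\lambda(x)-e_c)\|\ge r/2\qquad\text{or}\qquad\Big\|\sum_ia_i(e_{\tilde c_i}-P_{c_i})\Big\|\ge r/2 .$$

By Lemma A.2, the first event has probability $O(B^2\sqrt L/n)=o(\varepsilon_n)$.

For the second event, condition on everything except the label noise in the second part of the sample. This determines whether $x$ is confident. By Chebyshev's inequality and Lemma A.1, the event has conditional probability at most $4\|a\|^2/r^2=O(L^{-1/2})$. So it occurs at a non-confident input with probability $o(\varepsilon_n)$.

Altogether, uniformly over $\mathcal P(B)$,

$$\mathbb E\operatorname{err}\le\Big(\frac{2}{(\sqrt2-\delta)^2(1-\delta)D_\delta}+o(1)\Big)\varepsilon_n .$$

Since $P$ has positive entries, $D_\delta\to D$ as $\delta\to0$. This completes the proof. ∎

## C Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1(i) and of (4)

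For a fresh example $(x,c)$, put $T=\sqrt2\,\|\bar f_\lambda(x)-e_c\|$.

**Lemma C.1.** *Condition on the clean training sample and on $(x,c)$. If $T<1$, then $f_\lambda$ misclassifies $x$ with probability at most $(K-1)\exp\big(-D_{\rm reg}\lambda^2(1-T)^2\big)$.*

*Proof.* Fix $h\ne c$ and let $Z_i=\mathbb I[\tilde c_i=c]-\mathbb I[\tilde c_i=h]$. The score of $c$ minus the score of $h$ is $\sum_ia_iZ_i$. Its mean is

$$g\,\langle\bar f_\lambda(x),e_c-e_h\rangle\ge g(1-T).$$

The cumulant generating function of $\mathbb EZ_i-Z_i$ is $\psi(t)$ if $c_i=c$, and $\psi(-t)$ if $c_i=h$. Otherwise it is $\log M_0(t)$, where $M_0(t)=1+2\beta(\cosh t-1)\ge1$. For $t\ge0$, convexity of the exponential gives

$$e^{\psi(t)}=e^{gt}\big(M_0(t)-g(1-e^{-t})\big)\ge M_0(t)\,e^{gt}\big(1-g+ge^{-t}\big)\ge M_0(t).$$

Since $M_0$ is even, $\log M_0(t)\le\psi(|t|)$ for all $t$.

By (2) and continuity, $\psi(t)\le gt^2/s_*$ whenever $|t|\le s_*$. So this bound holds for all three cumulant generating functions.

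Take $\omega$ from Lemma A.1 and set $\theta=(1-T)s_*/\omega$, so that $|\theta a_i|\le s_*$ for all $i$. Chernoff's bound gives

$$\begin{aligned}
\log\Pr\Big[\sum_ia_iZ_i\le0\Big]
&\le-\theta g(1-T)+\frac{g\theta^2}{s_*}\,(\omega-\lambda^2\omega^2)\\
&=-g s_*\lambda^2(1-T)^2 .
\end{aligned}$$

A union bound over $h$ finishes the proof. ∎

By Lemma A.2,

$$\mathbb ET^2\le b:=\frac{(1+\lambda^2)^2B^2}{2\lambda^2(n+1)}.$$

Splitting at $T=1/2$ and applying Markov's inequality proves (4).

Now take $\lambda^2=L/D_{\rm reg}$, so that $b=(1+o(1))\varepsilon_n/D_{\rm reg}$. Split the range of $T$ at $1/L$, $1/2$ and $1-L^{-1/4}$. Lemma C.1 and Markov's inequality give

$$\mathbb E\operatorname{err}(f_\lambda)\le Ke^{2-L}+KL^2e^{-L/4}\,b+4Ke^{-\sqrt L}\,b+\frac b{(1-L^{-1/4})^2}.$$

Since $e^{-L}=2\varepsilon_n/L$, the first three terms are $o(\varepsilon_n)$. This proves Theorem 5.1(i). ∎

### C.2 A family of hard problems

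The following construction is used for both ridge regression and early stopping. It contains *traps*, which are misclassified when regularization is weak, and *islands*, which are misclassified when it is strong.

Let $I(t)=t\psi'(t)-\psi(t)$, which is positive for $t\ne0$. Fix parameters

$$\eta\in(0,\tfrac15),\qquad \rho\in(\tfrac12,1],\qquad\nu>0,\qquad t\ne0,\qquad 0<\mu<1/I(t),$$

and a number $v$ with $0<|v|\le1$ and the same sign as $t$. Put

$$\zeta=\sqrt{1-\eta^2},\qquad m=\lceil\mu L\rceil,\qquad N=\Big\lfloor \frac n{L^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{\zeta^2(B^2-K/\eta^2)}{2\rho^2}\Big\rfloor .$$

Let the vectors $o_c,u_j,u_j'$ be orthonormal. The inputs are as follows.

| Input | Feature | Class | Probability |
|---|---|---|---|
| body of trap $j\in[N]$ | $\eta o_1+\zeta v u_j$ | $1$ | $m/n$ |
| probe of trap $j\in[N]$ | $\eta o_1+\zeta u_j$ | $1$ | $1/n$ |
| island $j\in[J]$ | $\eta(\rho o_1+(1-\rho)o_2)+\zeta u_j'$ | $2$ | $\nu L/n$ |
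| anchor $c\in[K]$ | $\eta o_c$ | $c$ | equal shares of the rest |

Traps and islands have total mass $O(1/L+\varepsilon_n)=o(1)$. The map

$$Wo_c=e_c/\eta,\qquad Wu_j=0,\qquad Wu_j'=\rho(e_2-e_1)/\zeta$$

realizes the labels, and $\|W\|_F^2=K/\eta^2+2J\rho^2/\zeta^2\le B^2$. So the problem lies in $\mathcal P(B)$.

Let $Z_i=\mathbb I[\tilde c_i=1]-\mathbb I[\tilde c_i=2]$. For a given input, write $\bar Z$ for the average of $Z_i$ over its occurrences in the sample. Call a trap *sprung* if its body occurs exactly $m$ times, its probe does not occur, and the body satisfies $v(g-\bar Z)\ge v\psi'(t)$.

**Lemma C.2.** *With probability $1-o(1)$, the following hold.*

*(a) Anchor $c$ occurs $n_c=(1+o(1))n/K$ times. Anchors 1 and 2 have $\bar Z=g+o(1)$ and $\bar Z=-g+o(1)$, respectively. Only $o(n)$ examples are not anchors.*

*(b) All but $o(J)$ islands occur $(1+o(1))\nu L$ times and have $\bar Z=-g+o(1)$. These islands, which we call typical, have total mass $(1+o(1))\zeta^2\nu\rho^{-2}\varepsilon_n$.*

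*(c) The total mass of the probes of sprung traps, divided by $\varepsilon_n$, tends to infinity.*

*Proof.* Part (a) follows from Chebyshev's inequality. Since $L\to\infty$, Chebyshev's inequality also shows that each island is typical with probability $1-o(1)$. Markov's inequality applied to the number of atypical islands gives (b).

For (c), note that $m=O(\log n)$. Thus the multinomial probability of the prescribed counts in one or two traps is $1+o(1)$ times the corresponding product of Poisson probabilities. For one trap this probability is of order $m^{-1/2}$.

Given the counts, the noisy labels are independent. By Cramér's theorem, the condition on $\bar Z$ has probability $e^{-m(I(t)+o(1))}$. So a trap is sprung with probability $q=e^{-(\mu I(t)+o(1))L}$, and two given traps are both sprung with probability $(1+o(1))q^2$. Moreover,

$$Nq=B^2e^{(1-\mu I(t)+o(1))L}\gg B^2L .$$

By Chebyshev's inequality, at least $Nq/2$ traps are sprung with probability $1-o(1)$. Each probe has mass $1/n$, which proves (c). ∎

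For either training method, let $F$ be the first output minus the second. By linearity, $F$ is the scalar predictor obtained by training on the targets $Z_i$. A probe is misclassified if $F<0$ there, and an island is misclassified if $F>0$ there. We write $A_c$ for the value of $F$ at anchor $c$.

Both methods have training loss no larger than that of the zero predictor, so $\sum_i(F(x_i)-Z_i)^2\le n$. By Cauchy–Schwarz and Lemma C.2(a),

$$\sum_{i:\ x_i\text{ is not an anchor}}|F(x_i)-Z_i|=o(n),\tag{6}$$

uniformly in $\lambda$ or $\tau$. From now on we work on the event of Lemma C.2.

### C.3 Proof of Theorem 5.1(ii)

Fix $s>s_*$. By (2), there is $t\ne0$ with $|t|<s$ and $\psi(t)>gt^2/s$. Then $t\psi'(t)-gt^2/s>I(t)$, so we can choose $\mu$ with

$$\mu I(t)<1<\mu\big(t\psi'(t)-gt^2/s\big).\tag{7}$$

Use the construction with $v=t/s$, $\rho=1$ and $\nu=(1-\eta)/(gs)$. Put $\Lambda=\lambda^2/\zeta^2$ and $\Lambda_0=L/(gs)$.

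The normal equation in direction $o_1$, together with (6), gives $(n_1+\lambda^2/\eta^2)A_1=n_1g+o(n)$. Hence, uniformly in $\lambda$,

$$A_1=\kappa\,(g+o(1)),\qquad\kappa=\frac{n_1}{n_1+\lambda^2/\eta^2}.$$

**Case 1: $\Lambda\le\Lambda_0$.** Here $\kappa=1-o(1)$. At a sprung trap, the normal equation in direction $u_j$ gives

$$F(\text{probe})=A_1+\frac{mv(\bar Z-A_1)}{mv^2+\Lambda}\le g-\frac{\mu v\psi'(t)}{\mu v^2+1/(gs)}+o(1).$$

We used $v\psi'(t)>0$ and $|mv|/(mv^2+\Lambda)\le1/|v|$. The constant on the right is negative by the second inequality in (7). So every such probe is misclassified, and $\operatorname{err}(f_\lambda)/\varepsilon_n\to\infty$ uniformly in this case.

**Case 2: $\Lambda\ge\Lambda_0$.** At a typical island occurring $m'$ times, the normal equation in direction $u_j'$ gives

$$F(\text{island})=\frac{\Lambda A_1+m'\bar Z}{m'+\Lambda}.$$

The product $\Lambda\kappa$ increases with $\lambda$, so $\Lambda A_1\ge(1-o(1))g\Lambda_0$. Also $m'\bar Z=-(1-\eta+o(1))g\Lambda_0$. Thus every typical island is misclassified, and

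$$\operatorname{err}(f_\lambda)\ge(1-o(1))\,\frac{\zeta^2(1-\eta)}{gs}\,\varepsilon_n .$$

Letting $\eta\to0$ and $s\downarrow s_*$ sufficiently slowly along the sequence proves the claim. ∎

### C.4 Proof of Theorem 5.2

Recall that $t_1=\log(\alpha/\beta)$ and $D=gt_1$. Put $r=t_1/2$.

**Lemma C.3.** *We have $\psi(r)-gr^2/t_1=D/4-C$. If $D\le4C$, then $\psi(t)\le gt^2/t_1$ for all real $t$.*

*Proof.* For $w\ge0$, define

$$\varphi(w)=\log\big(\gamma+2\sqrt{\alpha\beta}\cosh\sqrt w\big),\qquad G(w)=\varphi(w)-\frac g{t_1}(w-r^2).$$

Direct substitution gives

$$G\big((t-r)^2\big)=\psi(t)-\frac{gt^2}{t_1},\qquad G(r^2)=G'(r^2)=0,\qquad G(0)=\frac D4-C .$$

This proves the first claim.

With $\chi=\gamma/(2\sqrt{\alpha\beta})$, we have $1/(2\varphi'(u^2))=u(\chi+\cosh u)/\sinh u$ for $u>0$. The derivative of the right side, multiplied by $\sinh^2u$, equals

$$(\sinh u\cosh u-u)-\chi(u\cosh u-\sinh u)=\sum_{i\ge1}\frac{4^i-2i\chi}{(2i+1)!}\,u^{2i+1}.$$

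Since $4^i/(2i)$ increases to infinity, the coefficients change sign at most once, from negative to positive. After division by the first power of $u$ with a positive coefficient, the series is strictly increasing. So it too changes sign at most once, from negative to positive.

Consequently, for some $w_0\in[0,\infty)$, the function $G$ is strictly convex on $[0,w_0]$ and concave on $[w_0,\infty)$.

Suppose $G(0)\le0$. If $r^2\le w_0$, strict convexity and $G(r^2)=G'(r^2)=0$ would give $G(0)>0$. Hence $r^2>w_0$, and concavity gives $G\le0$ on $[w_0,\infty)$. On $[0,w_0]$, convexity gives $G\le\max\{G(0),G(w_0)\}\le0$. ∎

**The criterion.** If $D\le4C$, Lemma C.3 and (2) give $s_*\ge t_1$, so $D_{\rm reg}=D$ by (3). If $D>4C$, then at $t=r$ both entries of the maximum in (2) are smaller than $t_1$, so $D_{\rm reg}<D$.

**Parts (i) and (ii).** Put $z=e^r>1$ and $j=K-2$. The noise rate $p=(K-1)/(z^2+K-1)$ decreases from $1-1/K$ to $0$ as $r$ increases from $0$ to $\infty$. In these variables,

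$$g=\frac{z^2-1}{z^2+j+1},\qquad \Delta(r):=4C-D=4\log\frac{z^2+j+1}{2z+j}-2rg .$$

We have $\Delta(0)=0$, and $\Delta(r)\to\infty$ as $r\to\infty$. Differentiation gives

$$\Delta'(r)=\frac{4Kz^2}{(z^2+j+1)^2}\,R(r),$$

where

$$R(r)=\frac{(z^2+j+1)(z-1)\big(2z^2+(3j+2)z-j\big)}{2Kz^2(2z+j)}-r .$$

Here $R(0)=0$. A second differentiation gives

$$R'(r)=\frac{(z-1)^2\,S(z)}{Kz^2(2z+j)^2},$$

where

$$S(z)=4z^2(z+1)^2+2jz(3z^2+4z-1)+j^2(3z^2-2z-1)-j^3 .$$

The polynomial $S$ increases strictly to infinity on $[1,\infty)$, and

$$S(1)=16+12j-j^3=(6-K)K^2 .$$

If $K\le6$, then $R'$, $R$ and $\Delta$ are all positive for $r>0$. This proves (i).

If $K\ge7$, then $R$ first decreases from zero and then increases. It must eventually become positive, because $\Delta\to\infty$. Hence $\Delta$ also first decreases from zero and then increases to infinity. It has exactly one positive root $r_K$, and for $r>0$ we have $\Delta(r)\ge0$ if and only if $r\ge r_K$. This proves (ii).

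**Part (iii).** Letting $t\to0$ in (2), and using (3), gives

$$2g^2\le D_{\rm reg}\le\frac{2g^2}{\psi''(0)}=\frac{2g^2}{\alpha+\beta-g^2}.$$

For fixed $p$, these bounds tend to $2(1-p)^2$ and $2(1-p)/p$ as $K\to\infty$. Meanwhile $D=(1-p+o(1))\log K$. ∎

## D Missing Proof in Section 6

*Proof of Theorem 6.1.* We have $\psi'(t_1)=2g$ and $I(t_1)=D$. Use the construction of Appendix C.2 with

$$t=t_1,\qquad v=1,\qquad\mu=\frac{1-\eta}D,\qquad\rho=\frac{(1+\eta)\sqrt e}2,\qquad\nu=\frac{\mu}{2(1+\eta)\log2}.$$

Note that $\rho<1$ because $\eta<1/5$. A sprung trap now has $\bar Z\le-g$. Put

$$\tau_0=\frac{(1+\eta)\log2}{\zeta^2m},\qquad\kappa(\tau)=1-e^{-\eta^2n\tau/K}.$$

By (6), the anchor values satisfy $\dot A_c=\eta^2\big(n_c(\bar Z_c-A_c)+o(n)\big)$, where $\bar Z_c$ is the average target at anchor $c$. Integrating from $A_c(0)=0$ gives, uniformly in $\tau>0$,

$$A_1(\tau)=\kappa(\tau)(g+o(1)),\qquad A_2(\tau)=\kappa(\tau)(-g+o(1)).$$

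Also $\kappa(\tau_0)=1-o(1)$, because $m=o(n)$.

**Case 1: $\tau\ge\tau_0$.** At the probe of a sprung trap, $F=A_1+\ell$, where

$$\dot\ell=\zeta^2m(\bar Z-A_1-\ell),\qquad\ell(0)=0 .$$

Since $m\int_0^\infty(1-\kappa(\tau))\,d\tau=O(m/n)$, integration gives $\ell(\tau)\le-2g(1-e^{-\zeta^2m\tau})+o(1)$. Therefore

$$F\le g\,(2^{-\eta}-1)+o(1)<0 .$$

All these probes are misclassified. By Lemma C.2(c), $\operatorname{err}(f^{\rm ES}_\tau)/\varepsilon_n\to\infty$ uniformly in this case.

**Case 2: $0<\tau\le\tau_0$.** At a typical island occurring $m'$ times, $F=A+\ell$, where

$$A=\rho A_1+(1-\rho)A_2=\kappa(\tau)\big((2\rho-1)g+o(1)\big),\qquad\dot\ell=\zeta^2m'(\bar Z-A-\ell),\qquad\ell(0)=0.$$

Since $\bar Z-A\ge-2\rho g-o(1)$ at all times,

$$\ell(\tau)\ge-(2\rho g+o(1))\big(1-e^{-\zeta^2m'\tau}\big).$$

For $0<a<b$, the ratio $(1-e^{-a\tau})/(1-e^{-b\tau})$ increases with $\tau$. Indeed, the logarithmic derivative of $1-e^{-a\tau}$ is $a/(e^{a\tau}-1)$, which decreases in $a$. Since $\zeta^2m'\tau_0\to1/2$, it follows that

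$$1-e^{-\zeta^2m'\tau}\le\kappa(\tau)\big(1-e^{-1/2}+o(1)\big)\qquad\text{for all }\tau\le\tau_0 .$$

Consequently,

$$F\ge\kappa(\tau)\,g\,\big(2\rho e^{-1/2}-1-o(1)\big)=\kappa(\tau)\,g\,(\eta-o(1))>0 .$$

So all typical islands are misclassified. By Lemma C.2(b), their mass is

$$(1+o(1))\,\frac{\zeta^2\nu}{\rho^2}\,\varepsilon_n=(1+o(1))\,\frac{\zeta^2(1-\eta)}{(1+\eta)^3}\cdot\frac2{e\log2}\cdot\frac{\varepsilon_n}D .$$

Letting $\eta\to0$ sufficiently slowly along the sequence completes the proof. ∎
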